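# The Minimax Regret of Linear Markov Decision Processes with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the law of the next state is linear in $d$ known features, while both features and rewards may depend on the past through a known memory with $M$ states. The memory can be anything from a safety flag to the entire history. Let $H$ be the horizon and $A$ the number of actions. For every $M\ge 2$ and $d\gtrsim\log H$, we prove that once the number of episodes $K$ exceeds a polynomial in $d,H,\log A$, the minimax regret is
$$\tilde\Theta\Big(H^{7/4}\,\min\{H,\,1+\log_A M\}^{1/4}\sqrt{dK\log A}\Big).$$
Ordinary linear Markov decision processes (linear MDPs) have horizon exponent $3/2$. One bit of memory therefore raises the exponent to $7/4$, and unlimited memory raises it only to $2$. The upper bound uses no value function class and does not depend on the number of states. It is attained in polynomial time when $M$ and $A$ are polynomial. Its main ingredient is an unbiased regression whose weights depend on the observed next state.

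## 1 Introduction

A basic goal of RL theory is to determine what a long horizon costs when the state space is too large to enumerate. In the standard time-inhomogeneous models the answer is always the same. The optimal regret scales as $H^{3/2}$ in tabular MDPs (Azar et al., 2017; Zhang et al., 2020), in linear mixture MDPs (Zhou et al., 2021), and in linear MDPs, where the LSVI-UCB++ algorithm of He et al. (2023) attains $\tilde O(d\sqrt{H^3K})$.

The analysis of He et al. relies on two facts. All state-action pairs at a stage share one regression target, so each sample can be weighted by the inverse variance of that target. Also, the estimated value functions lie in a class with small covering entropy.

Both facts fail when the problem remembers part of its past. This happens when the agent must avoid unsafe transitions, follow a reward machine, optimize a utility of its return, or manage an inventory. It also happens when the features are computed from the whole history. The next state still follows a linear model, but its value now depends on how it was reached. This leads to the following question.

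> *What is the optimal regret when transitions are linear but the problem has memory? Does the $H^{3/2}$ law survive?*

We determine the optimal regret for every memory size, and the law does not survive.

- **An upper bound for all memories.** With $\lambda=\min\{H,1+\log_AM\}$, our algorithm has regret $O(H^{7/4}\lambda^{1/4}\sqrt{dK\log(AK)})$ for large $K$. The dynamics themselves may be non-Markovian.
- **A matching lower bound.** The rate is optimal up to logarithms in $d,H,K$. The exponent $7/4$ already occurs in an ordinary linear MDP with a single known safety objective.
- **A new weighting rule.** We solve a different weighted regression for each observed next state. The resulting variance is proportional to the standard deviation of the target, and the lower bound shows that this loss cannot be avoided.

| Memory | Source | Regret for large $K$ |
|---|---|---|
| none | He et al. (2023) | $\tilde O(H^{3/2}d\sqrt K)$ |
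| $2\le M\le\mathrm{poly}(d,H,K)$ | this work | $\tilde\Theta(H^{7/4}\sqrt{dK\log A})$ |
| $M=A^{L}$, $1\le L\le H$ | this work | $\tilde\Theta(H^{7/4}L^{1/4}\sqrt{dK\log A})$ |
| unrestricted | this work | $\tilde\Theta(H^{2}\sqrt{dK\log A})$ |

*Table 1: Regret as a function of memory, with returns in $[0,H]$.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $[y]_I$ for the projection of $y$ onto an interval $I$, and $\dagger$ for the pseudoinverse. The letters $c,C$ denote absolute constants. A tilde hides logarithms in $d,H,K$.

## 2 Related Work

**Linear function approximation.** Linear MDPs are due to Yang and Wang (2019) and Jin et al. (2020). Their minimax rate was obtained by He et al. (2023), by Agarwal et al. (2023), and in the revised version of Hu et al. (2022). Zhao et al. (2026) made the bound variance-dependent. If the memory update ignores the next state, our model is a linear MDP of dimension $dM$, so these results give regret linear in $M$. General model-based frameworks (Foster et al., 2021; Chen et al., 2022) allow history dependence. They pay for the entropy of a model class, which here grows with the number of states.

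**Memory and known structure.** Reward machines (Toro Icarte et al., 2022) were studied in tabular MDPs by Bourel et al. (2023) and Lin and Zhang (2024). In the latter work, the size of the machine enters the leading term only through a logarithm, with no change in the horizon exponent. Wan et al. (2024) obtain minimax rates for known dynamics driven by exogenous noise, in terms of an effective dimension of a finite noise space.

**Borrowed tools.** We use the following ideas from earlier work.

- Reference value functions (Zhang et al., 2020; He et al., 2023), and independent samples to avoid self-normalized bounds (Auer, 2002).
- Optimistic policy optimization (Cai et al., 2020), with on-policy uncertainty fed back as a reward (Luo et al., 2021).
- The induction over epochs of Agarwal et al. (2014).
- Adding the query to the design matrix and arguing by exchangeability (Forster and Warmuth, 2002).
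- Changes of measure based on uniform actions (Kearns et al., 1999), barycentric spanners (Awerbuch and Kleinberg, 2008) and coverability (Xie et al., 2023).

## 3 Preliminaries

**Definition 3.1 (Linear MDP with memory).** Let $\mathcal S$ be a measurable state space, $\mathcal A$ a set of $A\ge2$ actions, and $\mathcal M$ a measurable memory space of size $M\le\infty$. An episode starts from a fixed memory $m_1$ and a state $s_1$ drawn from a fixed unknown law. Write $x_h=(m_h,s_h)$ and $z_h=(x_h,a_h)$. At stage $h\in[H]$ the agent receives $r_h(z_h)\in[0,R_h]$, where $\sum_hR_h\le H$. Then
$$s_{h+1}\sim\mathbb P_h(\cdot\mid z_h)=\langle\phi_h(z_h),\mu_h(\cdot)\rangle,\qquad m_{h+1}=g_h(z_h,s_{h+1}).$$
The measurable maps $\phi_h,g_h,r_h$ are known. The vector $\mu_h$ of $d$ finite signed measures is unknown. No norm bounds are assumed.

The case $M=1$ is a linear MDP with known rewards. Other choices of $m_h$ include the state of a reward machine, the reward collected so far, the state of a known system driven by $s_1,s_2,\dots$, and the whole history. We define the *depth* of the memory as
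$$\lambda=\min\{H,\ 1+\log_AM\}\in[1,H].$$

Let $z\oplus s'=(g_h(z,s'),s')$. For a function $F(z,s')$, put $[\mathbb P_hF](z)=\int F(z,s')\,\mathbb P_h(ds'\mid z)$. For a function $V$ of $x$, the symbol $[\mathbb P_hV](z)$ refers to $F(z,s')=V(z\oplus s')$.

Policies may be randomized and history-dependent. The expectation $\mathbb E_\pi$ is over one fresh trajectory of $\pi$, while $\mathbb E$ also averages over the learner's data. Put $J_\rho(\pi)=\mathbb E_\pi\sum_h\rho_h(z_h)$.

**Definition 3.2.** If $\pi_k$ is played in episode $k$, then $\mathrm{Regret}(K)=\sum_{k=1}^K\big(\max_\pi J_r(\pi)-J_r(\pi_k)\big)$.

## 4 The Proposed Algorithm

In Sections 4 and 6 and Appendices A–C, rewards are divided by $H$, so that $\bar R_h:=\sum_{j\ge h}R_j\le1$. Round $K$ up to a power of two. Let $\alpha=\log(AK^{20})$, and let $p$ be the least power of two with $p\ge100dH^3\alpha$. We assume $K\ge p^{512}$; otherwise the algorithm plays arbitrarily.

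### 4.1 Regression Weighted by the Next State

A *batch* is the list $(z_i,s_i')_{i=1}^n$ of stage-$h$ transitions from $n$ episodes played with one policy. Fix a target $F(z,s')\in[-1,1]$ and a parameter $\tau\in(0,1]$. To estimate $[\mathbb P_hF](z)$, set $z_0=z$ and $\phi_i=\phi_h(z_i)$. For $0\le i,j\le n$ define
$$\ell_i=\phi_i^\top\Big(\sum_{k=0}^n\phi_k\phi_k^\top\Big)^{\dagger}\phi_i,\qquad \kappa_i=1+\frac{n\ell_i}{d},$$
$$\omega_i(s')=1+\frac{F(z_i,s')^2}{\tau\sqrt{\kappa_i}},\qquad G_{ij}(s')=\phi_i^\top\Big(\sum_{k=0}^n\omega_k(s')\phi_k\phi_k^\top\Big)^{\dagger}\phi_j .$$
The batch *covers* $z$ if $\ell_0\le\tau/4$. In that case let
$$c_i(s')=\frac{\omega_i(s')G_{0i}(s')}{1-\omega_0(s')G_{00}(s')},\qquad Y_i=c_i(s_i')\,F(z,s_i')\qquad(i\in[n]).$$
Otherwise let $Y_i=0$. The outputs are the estimate $\hat F(z)=\sum_iY_i$, the variance proxy $\hat v(z)=\sum_iY_i^2$, and the relative leverage $\kappa(z)=\kappa_0$. The leverage depends on neither $F$ nor the next states.

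### 4.2 Combining Batches

Take $2B$ batches of size $n$, with outputs $(\hat F_t,\hat v_t,\kappa_t)$, and a parameter $\theta>0$ such that
$$n\theta\tau\ge4d,\qquad B\theta\tau\sqrt n\ge8H\alpha\sqrt d.\tag{1}$$
For $k\in\{1,2,4,\dots\}$, let $I_k$ consist of the first $B$ indices with $\kappa_t(z)\le k$, or all such indices if there are fewer. Let $\bar\kappa(z)$ be the least $k$ with $|I_k|=B$, and write $I=I_{\bar\kappa}$. Define an estimate and a width by
$$[\hat{\mathbb P}F](z)=\frac{\mathbf 1\{\theta\bar\kappa\le1\}}{B}\sum_{t\in I}\hat F_t(z),\qquad u(z)=\theta\bar\kappa+\frac{\lambda\alpha}{B^2\theta\bar\kappa}\sum_{t\in I}\hat v_t(z).$$
By the minimality of $\bar\kappa$,
$$\text{more than }B\text{ of the batches have }\kappa_t>\bar\kappa/2.\tag{2}$$

### 4.3 Frames and Exploration

A *frame* consists of nonempty action sets $\mathcal A_h(x)$, a reference value $U_h(x)\in[0,\bar R_h]$, and an envelope $W_h(x)\in(0,1]$. All functions of $x$ vanish at stage $H+1$. Pairs and policies that respect the action sets are *admissible*. The residual of the frame is
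$$f_h(z,s')=r_h(z)+U_{h+1}(z\oplus s')-U_h(x)\in[-1,1].$$
The frame is *valid* at $z=(x,a)$ if
$$|[\mathbb P_hf_h](z)|\le W_h(x)\qquad\text{and}\qquad[\mathbb P_hW_{h+1}](z)\le W_h(x).$$

**Algorithm 1: Explore$(T,N,\tau)$.** The inputs also include a frame and a reward rule. Set $B=p^2/\tau^3$, $n=N/B$, $\theta=\sqrt{\tau/N}$ and $\gamma=2H\sqrt{\alpha/T}$. For $t=1,\dots,T$:

1. On $\mathcal A_h(x)$, let $\pi_h^t(a\mid x)\propto\exp\big(\sqrt{\alpha/T}\,\sum_{j<t}Q_h^j(x,a)/(HW_h(x))\big)$.
2. Call the reward rule. It may play $\pi^t$, and it returns functions with $|\rho_h^t(z)|\le W_h(x)$.
3. For $h=H,\dots,1$, collect $2B$ fresh batches with $\pi^t$ and apply Section 4.2 to $F(z,s')=V_{h+1}^t(z\oplus s')/H$. Set
$$Q_h^t=\rho_h^t+\big[H(\hat{\mathbb P}F+u)\big]_{[-(H-h)W_h,\,(H-h)W_h]},\qquad V_h^t(x)=\sum_a\pi_h^t(a\mid x)Q_h^t(x,a).$$
In Phase I below the rewards are nonnegative, and the lower end of the interval is replaced by $0$.

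Return $\Psi_h=\frac1T\sum_tV_h^t+(H-h+1)\gamma W_h$.

### 4.4 The Main Algorithm

Phase I builds a frame that is accurate up to polynomial factors. Phase II estimates its mean residual at the optimal rate.

**Algorithm 2, Phase I.** Start with $\mathcal A_h\equiv\mathcal A$, $U_h\equiv0$ and $W_h\equiv1$. For $N=p^6,2p^6,4p^6,\dots,K/(2p^{20})$:

1. Run Explore$(p^6,N,1)$ with the following rule. For each $h$, collect a separate *reserved* batch of size $N$ with $\pi^t$. Compute its leverage $\kappa_{t,h}$ and return $\rho_h^t=\min\{W_h,\ p\sqrt{\kappa_{t,h}/N}\}$. When Explore ends, put $Z=2H\Psi$.
2. For $h=H,\dots,1$, take $F(z,s')=r_h(z)+U'_{h+1}(z\oplus s')$. Compute $\hat F(z)$ with $\tau=1$ from the reserved stage-$h$ batch with the smallest $\kappa_{t,h}(z)$. Let $Q_h'(z)$ be the projection of $\hat F(z)$ onto
$$\{y\in[0,\bar R_h]:|y-U_h(x)|\le(H-h+1)W_h(x)\},$$
and let $U_h'(x)=\max_{a\in\mathcal A_h(x)}Q_h'(x,a)$.
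3. The new frame has reference $U'$, envelope $\min\{1,3Z\}$, and action sets $\{a\in\mathcal A_h(x):Q_h'(x,a)\ge U_h'(x)-2Z_h(x)\}$.

**Algorithm 2, Phase II.** Let $N_j=2^{j-1}K/p^{30}$ and $\epsilon_j=\big(dH^{3/2}\lambda^{1/2}\alpha/N_j\big)^{1/2}$. Replace $W_h$ by $\min\{1,W_h+\epsilon_1\}$ for $h\le H$, freeze the frame, and set $\hat r^0=0$. In epoch $j=1,2,\dots$, until $K$ episodes have been played:

1. Set $T=p^{40}$, $B=T/2$, $n=N_j/T$, $\theta=\epsilon_j/H$ and $\tau=H^{-1/2}$. Explore keeps its own internal values of $B,n,\theta,\tau$.
2. Run Explore$(T,N_j/p^{41},p^{-48})$ with the following rule. Play $\pi^t$ for $n$ episodes, which gives one batch at every stage. Apply Section 4.1 to each $f_h$, and set
$$b_h^t=\min\Big\{pW_h,\ \theta\kappa_{t,h}+\frac{\alpha\sqrt\lambda}{B\theta}\cdot\frac{\hat v_{t,h}}{\sqrt{\kappa_{t,h}}}\Big\},\qquad\rho_h^t=\frac{\hat r_h^{j-1}+28\,b_h^t}{p^2}.$$
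3. Combine these $T=2B$ batches as in Section 4.2, and set
$$\hat r_h^j=\mathbf 1\{\theta\bar\kappa_h\le W_h\}\cdot[\hat{\mathbb P}f_h]_{[-2pW_h,\,2pW_h]}.$$

## 5 Main Results

**Theorem 5.1.** In every linear MDP with memory, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le C\,H^{7/4}\lambda^{1/4}\sqrt{dK\log(AK)}+\mathrm{poly}(d,H,\log A).$$
The additive term depends on neither $\mathcal S$ nor $M$.

**Theorem 5.2.** Let $H\ge4$, $A\ge2$, $2\le M\le\infty$, $d\ge C\log H$ and $K\ge dH^2\log_2A$. For every algorithm there is an instance with at most $M$ memory states and rewards in $[0,1]$ on which
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,H^{7/4}\Big(1+\frac{\lambda}{\log(dH)}\Big)^{1/4}\sqrt{dK\log A}.$$
If $M=2$ or $A\ge dH$, the features can be chosen to ignore the memory. The environment is then an ordinary linear MDP.

**Remark 5.3.** For $M=2$ and $A=2^d$, the lower bound is $\Omega(dH^{7/4}\sqrt K)$. Up to logarithms, this exceeds the memoryless upper bound of He et al. (2023) by a factor $H^{1/4}$. We do not claim that Theorem 5.1 is optimal for $M=1$.

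**Remark 5.4.** Consider maximizing a 1-Lipschitz utility of the return in a linear MDP. Store the running sum of the rewards, each rounded to a multiple of $1/K$. Rounding adds $O(H)$ to the regret, and $M\le HK+1$. Theorem 5.1 then gives leading term $\tilde O(H^{7/4}\sqrt{dK\log A})$.

**Remark 5.5.** LSVI-UCB++ tolerates adaptively chosen initial states, while we draw them independently. Some restriction is necessary: with memory, adaptive initial states can force linear regret (Appendix E).

**Computational complexity.** The algorithm defines polynomially many functions. Evaluating one at a pair $z$ requires earlier functions at the same $x$, next-stage functions at points $(m,s')$ with $s'$ an observed state, and polynomially many matrix operations. Tabulating over $\mathcal M\times\{\text{observed states}\}\times\mathcal A$ therefore takes $\mathrm{poly}(d,H,K,A,M)$ arithmetic operations. For unrestricted memory the result is statistical only.

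## 6 Overview of Key Techniques

This section gives intuition. The proofs are in the appendices.

### 6.1 Why the Weights Depend on the Next State

Each query $z$ has its own target $F(z,\cdot)$. That target can have small second moment $\sigma^2$ under $\mathbb P_h(\cdot\mid z)$ and a much larger one under most sampled pairs. Few samples are then worth favoring, so one weight per sample does little.

The linear model leaves more freedom. Coefficients $c_i(s')$ give an unbiased estimate as long as $\sum_ic_i(s')\phi_i=\phi_0$ for each $s'$ separately. At each $s'$, our weights shrink the coefficients for the queries whose targets are large there. The average variance becomes $(d/n)(\tau+\sigma^2/\tau)$, which is of order $d\sigma/n$ for the best $\tau$. Since $\sum_h\sigma_h^2=O(1)$, the total over stages is $d\sqrt H/n$, compared with $d/n$ without memory.

### 6.2 Two Ways to Pay for Confidence

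The law of $z_h$ under any policy is dominated by one fixed measure, with ratio about $A^\lambda$. Controlling a single stage therefore costs $\lambda\log A$. Controlling a sum of errors along a whole trajectory costs $H\log A$, which is only $\log A$ per stage.

We use the first bound at stages with leverage above $\lambda$, and the second at all other stages. In both cases the variance term is at most $\alpha\sqrt\lambda\,\hat v/\sqrt\kappa$. This produces the factor $\lambda^{1/4}$.

### 6.3 No Covering Argument

Every target is independent of the next states used to estimate it. Normally this requires separate episodes for each stage, which wastes a factor $H$. Here the leading term comes from the fixed residuals $f_h$, for which all stages share episodes. All other targets in Phase II are bounded by a small envelope. The estimator of Section 6.1 turns their small size into a gain that pays for the sample splitting.

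## 7 Conclusions and Future Work

We have determined the minimax regret of linear MDPs with memory, up to logarithms, for all $M\ge2$ and $d\gtrsim\log H$. The horizon exponent is $7/4$ for small memories and rises to $2$ for unrestricted ones. Our bound holds in expectation, and its polynomial burn-in has a very large degree that we did not optimize. Reducing the burn-in and handling obliviously chosen initial states remain open.

## A High-Probability Events and Key Lemmas

For the analysis, we let Phase II run through the epoch with $N_j=K$. This can only increase the regret, and it uses at most $5K$ episodes in total. The lemmas below are proved in Appendix C.

### A.1 Estimation

**Lemma A.1.** Consider one batch and a fixed target $F$.

(a) We have $|Y_i|\le\frac4\tau\sqrt{\ell_0\ell_i}$. Hence $|Y_i|\le\frac4\tau\sqrt{d\kappa/n}$ and $\hat v\le16d^2\kappa/(\tau^2n)$.

(b) If the batch covers $z$, then $\mathbb E[\hat F(z)\mid z_1,\dots,z_n]=[\mathbb P_hF](z)$.

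(c) If $z_0,\dots,z_n$ are i.i.d. and $\sigma^2=\mathbb E[\mathbb P_hF^2](z_0)$, then
$$\mathbb E\kappa\le2,\qquad\mathbb E\frac{\hat v}{\sqrt\kappa}\le\frac{8d}{n}\Big(\tau+\frac{\sigma^2}{\tau}\Big).$$

**Lemma A.2.** For a fixed $z$, each single instance of (a) or (b) fails with probability at most $A^{-\lambda}K^{-19}$.

(a) In a use of Section 4.2, $|[\hat{\mathbb P}F-\mathbb P_hF](z)|\le u(z)$.

(b) In step 2 of Phase I, $|\hat F(z)-[\mathbb P_hF](z)|\le p\min_t\sqrt{\kappa_{t,h}(z)/N}$.

(c) Fix an epoch of Phase II and a sequence $z_1,\dots,z_H$. Let $\mathcal L=\{h:\bar\kappa_h(z_h)\le\lambda\}$. Except with probability $2A^{-H}K^{-19}$,
$$\Big|\sum_{h\in\mathcal L}[\hat{\mathbb P}f_h-\mathbb P_hf_h](z_h)\Big|\le H\theta+\frac{\alpha}{B^2\theta}\sum_{h\in\mathcal L}\ \sum_{t\in I(z_h)}\hat v_{t,h}(z_h).$$

### A.2 From Fixed Points to All Policies

**Lemma A.3.** There are probability measures $\nu$ and $\nu_1,\dots,\nu_H$ such that, under every policy, the law of $(z_1,\dots,z_H)$ is at most $A^H\nu$ and the law of $z_h$ is at most $2dA^\lambda\nu_h$.

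Let $\mathcal B_h$ be the random set of stage-$h$ pairs at which some instance of Lemma A.2(a) or (b) fails. All other pairs are *good*. Let $\mathcal B$ be the set of sequences on which some instance of (c) fails. A trajectory is *good* if its pairs are good and it is not in $\mathcal B$. Simultaneously for all policies, including data-dependent ones, a trajectory fails to be good with probability at most
$$\zeta=A^H\nu(\mathcal B)+2dA^\lambda\sum_h\nu_h(\mathcal B_h).$$
There are at most $K^2$ instances, so Fubini's theorem gives $\mathbb E\zeta\le K^{-15}$.

**Convention.** We will prove inequalities at good pairs or trajectories and integrate them along a policy. In each one, the smaller side is always at most $K$ and the larger side at least $-K$. Integration therefore adds an error $O(HK\zeta)$, whose expectation is $O(K^{-13})$. Such errors arise $O(K^2)$ times and are never multiplied by more than $K^3$. Their total effect on any expectation below is $O(K^{-8})$, which the constants absorb. We omit them.

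Call a frame *sound* if it is valid at all good admissible pairs. Write $w=\mathbb E\,W_1(x_1)$ and $\mathbb Pf=(\mathbb P_hf_h)_h$. For a sound frame and an admissible $\pi$, validity and telescoping give
$$\mathbb E_\pi W_h(x_h)\le\mathbb E_{x_1}W_1,\qquad J_r(\pi)=\mathbb E_{x_1}U_1+J_{\mathbb Pf}(\pi),\qquad J_{|\mathbb Pf|}(\pi)\le H\,\mathbb E_{x_1}W_1.\tag{3}$$

### A.3 The Two Phases

**Lemma A.4.** Consider a call of Explore in Algorithm 2 whose frame is sound and satisfies $w\le\tau^2$. Let $\bar\rho=\frac1T\sum_t\rho^t$.

(a) At good admissible pairs, $\Psi_h(x)\ge\bar\rho_h(z)+[\mathbb P_h\Psi_{h+1}](z)$.

(b) $\mathbb E\Psi_1(x_1)\le\frac1T\sum_t\mathbb EJ_{\rho^t}(\pi^t)+p\big(w/\sqrt T+\sqrt{\tau/N}\big)$.

**Lemma A.5.** Phase I has expected regret $O(\sqrt K)$. Its final frame is sound and has $w\le p^{13}/\sqrt K$. The best policy admissible for that frame has expected suboptimality at most $1/K$.

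Raising the envelope at the start of Phase II preserves soundness. Since $p^{15}/\sqrt K\le\epsilon_1\le p^{15.5}/\sqrt K$, the frozen frame satisfies
$$w\le p^{16}/\sqrt K,\qquad W_h\ge\epsilon_j=H\theta\quad\text{for all }j\text{ and }h\le H.\tag{4}$$

**Lemma A.6.** In epoch $j$, let $\bar b=\frac1T\sum_tb^t$.

(a) Every admissible $\pi$ satisfies $|J_{\hat r^j}(\pi)-J_{\mathbb Pf}(\pi)|\le7J_{\bar b}(\pi)$.

(b) For every $t$, $\mathbb EJ_{b^t}(\pi^t)\le66\epsilon_j$.

## B Proof of Theorem 5.1

If $K<p^{512}$, then $K\le\mathrm{poly}(d,H,\log A)$ and the trivial bound $HK$ suffices. Otherwise, let $\pi^\circ$ be the best policy admissible for the frozen frame. By (3),
$$\Delta(\pi):=J_r(\pi^\circ)-J_r(\pi)=J_{\mathbb Pf}(\pi^\circ)-J_{\mathbb Pf}(\pi).$$
By Lemma A.5, it remains to bound the sum of $\Delta$ over Phase II. Define
$$\mathcal E_j=\max_{\pi\text{ admissible}}\Big\{|J_{\hat r^j}(\pi)-J_{\mathbb Pf}(\pi)|-\tfrac12\Delta(\pi)\Big\}\ge0.$$
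This maximum is computed by dynamic programming, so it is measurable. Applying (3) with the Phase I envelope gives $\mathbb E\mathcal E_0\le Hp^{13}/\sqrt K\le\epsilon_1$.

Fix an epoch $j$. By (4), $w\le p^{-96}$, so Lemma A.4 applies. Put $y=p^2\,\mathbb E_{x_1}\Psi_1-J_{\mathbb Pf}(\pi^\circ)$. Integrating Lemma A.4(a) along an admissible $\pi$ gives
$$J_{\hat r^{j-1}}(\pi)+28J_{\bar b}(\pi)\le y+J_{\mathbb Pf}(\pi^\circ).$$
By the definition of $\mathcal E_{j-1}$, it follows that
$$28J_{\bar b}(\pi)\le y+\mathcal E_{j-1}+\tfrac32\Delta(\pi).\tag{5}$$

After multiplication by $p^2$, the error term of Lemma A.4(b) is at most
$$p^3\Big(\frac{p^{16}}{p^{20}\sqrt K}+\sqrt{\frac{p^{-7}}{N_j}}\Big)\le\frac1{\sqrt{N_j}}\le\epsilon_j.$$
Also $J_{\hat r^{j-1}}(\pi^t)\le J_{\mathbb Pf}(\pi^\circ)-\frac12\Delta(\pi^t)+\mathcal E_{j-1}$. Writing $\bar\Delta_j=\frac1T\sum_t\Delta(\pi^t)$, Lemmas A.4(b) and A.6(b) yield
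$$\mathbb Ey\le-\tfrac12\mathbb E\bar\Delta_j+\mathbb E\mathcal E_{j-1}+C\epsilon_j.\tag{6}$$

Lemma A.6(a) and (5) imply $\mathcal E_j\le\frac14(y+\mathcal E_{j-1})$. Together with (6), this gives
$$\mathbb E\mathcal E_j\le\tfrac12\mathbb E\mathcal E_{j-1}+C\epsilon_j.$$
Since $\epsilon_j=\sqrt2\,\epsilon_{j+1}$, induction shows that $\mathbb E\mathcal E_{j-1}=O(\epsilon_j)$.

Taking $\pi=\pi^\circ$ in (5) gives $y\ge-\mathcal E_{j-1}$. Then (6) gives $\mathbb E\bar\Delta_j=O(\epsilon_j)$. Epoch $j$ has at most $N_j+2HTN_j/p^{41}\le2N_j$ episodes, divided equally among the $\pi^t$. Phase II therefore contributes
$$O\Big(\sum_jN_j\epsilon_j\Big)=O\Big(\sqrt{dH^{3/2}\lambda^{1/2}\alpha K}\Big).$$
Multiplying by $H$ restores the original reward scale. ∎

## C Proof of Lemmas in Appendix A

### C.1 Proof of Lemma A.1

Leverages satisfy $\ell_i\le1$, $\sum_i\ell_i\le d$ and $\ell_i\le d\kappa_i/n$. Since $1\le\omega_i\le2/\tau$, the weighted Gram matrix dominates the unweighted one and has the same range. Hence $G_{ii}\le\ell_i$ and $|G_{ij}|\le\sqrt{\ell_i\ell_j}$.

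(a) If the batch covers $z$, then $\omega_0G_{00}\le1/2$. Thus $|c_i|\le2\omega_i|G_{0i}|\le\frac4\tau\sqrt{\ell_0\ell_i}$, and the claims follow. If it does not, then $Y_i=0$.

(b) For every $s'$ we have $\sum_{i=0}^n\omega_iG_{0i}\phi_i=\phi_0$, and so $\sum_{i=1}^nc_i(s')\phi_i=\phi_0$. The conditional mean of $\hat F(z)$ is therefore
$$\sum_{i=1}^n\int c_i(s')F(z,s')\langle\phi_i,\mu_h(ds')\rangle=\int F(z,s')\langle\phi_0,\mu_h(ds')\rangle=[\mathbb P_hF](z).$$

(c) Exchangeability gives $\mathbb E\ell_0\le d/(n+1)$, so $\mathbb E\kappa\le2$. For $0\le i\le n$ put
$$v_i=4\sum_{j=0}^n\int\omega_j(s')^2\,G_{ij}(s')^2\,F(z_i,s')^2\ \mathbb P_h(ds'\mid z_j).$$
Then $\mathbb E[\hat v\mid z_0,\dots,z_n]\le v_0$. We use three facts:
$$\frac{F(z_i,s')^2}{\sqrt{\kappa_i}}\le\tau\omega_i,\qquad\sum_{i=0}^n\omega_iG_{ij}^2=G_{jj}\le\ell_j,\qquad\omega_j^2\le2+\frac{2F(z_j,s')^2}{\tau^2\kappa_j}.$$
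The last one holds because $F^4\le F^2$. Together they give
$$\sum_{i=0}^n\frac{v_i}{\sqrt{\kappa_i}}\le4\tau\sum_{j=0}^n\ell_j\int\omega_j^2\ \mathbb P_h(ds'\mid z_j)\le8\tau d+\frac{8d}{\tau n}\sum_{j=0}^n[\mathbb P_hF^2](z_j).$$
By exchangeability, the $n+1$ terms on the left have equal means. Take expectations and divide by $n+1$. ∎

### C.2 Proof of Lemma A.2

*Condition (1).* Every call of Explore has $N\ge B^3$. In Phase I this is because $B=p^2$. In Phase II, $B=p^{146}$ and $N\ge K/p^{71}\ge p^{441}$. Thus $(n\theta\tau)^2=N\tau^3/B^2\ge p^2$ and $(B\theta\tau)^2n=B\tau^3=p^2$, which imply (1).

For the parameters in step 1 of Phase II, we have $N_j\theta^2=d\alpha\sqrt{\lambda/H}\ge d/H$. Hence $n\theta\tau\ge\sqrt{N_j}/(TH)$ and $(B\theta\tau)^2n\ge Bd/(2H^2)$. These also imply (1).

*A supermartingale.* Reveal the batches in the order of collection. Within a batch, reveal all its episodes in parallel, one stage at a time. In parts (a) and (c), the target is fixed before its batches are collected.

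Fix $z$, a level $k\le1/\theta$, and $|\eta|\le H\alpha/(B\theta\sqrt k)$. Whether $t\in I_k$ is determined before the stage-$h$ next states of batch $t$ are revealed. If $t\in I_k$, then (1) and Lemma A.1(a) show that the batch covers $z$ and that $|\eta Y_i|\le1/2$. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. By conditional independence of the $Y_i$ and Lemma A.1(b), the factor
$$\exp\Big(\mathbf 1\{t\in I_k\}\big(\eta(\hat F_t-\mathbb P_hF)(z)-\eta^2\hat v_t(z)\big)\Big)\tag{7}$$
has conditional mean at most $1$.

(a) Take $\eta=\pm\lambda\alpha/(B\theta k)$. By Markov's inequality, the product of (7) over $t$ exceeds $e^{\lambda\alpha}$ with probability at most $A^{-\lambda}K^{-20}$. There are fewer than $K$ choices of level and sign. Outside these events, taking $k=\bar\kappa$ proves the claim when $\theta\bar\kappa\le1$. When $\theta\bar\kappa>1$, the error is at most $1\le u$.

(c) Take $\eta=\pm\alpha/(B\theta)$, which is allowed for all $k\le\lambda$. Fix a set of stages and a level $k_h\le\lambda$ for each of them. Multiply (7) over these stages and over $t$. The product exceeds $e^{H\alpha}$ with probability at most $A^{-H}K^{-20H}$. There are at most $2K^H$ choices of stages, levels and sign. Outside their union, choose the set $\mathcal L$ and $k_h=\bar\kappa_h(z_h)$.

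(b) The reserved stage-$h$ episodes influence the algorithm before this regression only through their pairs $z_i$. So their next states are still independent, with the correct laws, given $F$ and all reserved pairs. Suppose the selected batch covers $z$. Lemma A.1 and Hoeffding's inequality bound the error by $\sqrt{32\lambda\alpha d^2\kappa/N}\le p\sqrt{\kappa/N}$, except with probability $2e^{-\lambda\alpha}$. If it does not cover $z$, then $d\kappa/N>1/4$ and the error is at most $1\le p\sqrt{\kappa/N}$. ∎

### C.3 Proof of Lemma A.3

Let $\nu$ be the trajectory law under uniform actions. The likelihood ratio of any policy is a product of $H$ factors, each at most $A$. If $\lambda=H$, take the $\nu_h$ to be the marginals of $\nu$.

Otherwise $A^\lambda=AM$. For $h\ge2$, the measures $\mathbb P_{h-1}(\cdot\mid z)$ form a bounded set whose span has dimension at most $d$. Choose a basis among them whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, each of the measures has coefficients in $[-2,2]$ in this basis. Each is therefore at most $2d$ times the average of the basis. Let $\nu_h$ be the product of this average with the uniform law on $\mathcal M\times\mathcal A$. For $h=1$, use the initial law in place of the average. ∎

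### C.4 Proof of Lemma A.4

By construction, $|Q_h^t|\le(H-h+1)W_h$ everywhere, and $Q_h^t\ge0$ in Phase I. At a good admissible pair, validity places $\mathbb P_hV_{h+1}^t$ inside the projection interval. Lemma A.2(a) then gives
$$0\le Q_h^t-\rho_h^t-\mathbb P_hV_{h+1}^t\le2Hu.\tag{8}$$

(a) Exponential weights with rate $\eta$ and gains in $[-1,1]$ has regret at most $\log A/\eta+\eta T/2$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Thus, for every $a\in\mathcal A_h(x)$,
$$\tfrac1T\sum_tQ_h^t(x,a)\le\tfrac1T\sum_tV_h^t(x)+\gamma W_h(x).$$
Combine this with the left inequality in (8) and with $\mathbb P_hW_{h+1}\le W_h$.

(b) Telescoping (8) along $\pi^t$ gives
$$\mathbb E_{x_1}V_1^t\le J_{\rho^t}(\pi^t)+2H\sum_h\mathbb E_{\pi^t}u(z_h).$$
The stage-$h$ batches and the pair $z_h$ are independent draws from the same policy. Moreover $F^2\le W_{h+1}$, so (3) gives $\mathbb E\sigma^2\le w\le\tau^2$. By (2), $\bar\kappa$ is at most $2/B$ times the sum of the $2B$ leverages. Each batch in $I$ has $\sqrt\kappa\le\bar\kappa$. Lemma A.1(c) therefore gives
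$$\mathbb E\,\mathbb E_{\pi^t}u(z_h)\le8\theta+\frac{\lambda\alpha}{B^2\theta}\cdot2B\cdot\frac{16d\tau}{n}\le40dH\alpha\theta.$$
The claim follows from $80dH^3\alpha\le p$ and $H\gamma\le p/\sqrt T$. ∎

### C.5 Proof of Lemma A.5

We show by induction that the round of size $N$ starts with a sound frame satisfying $w\le p^3/\sqrt N$. This holds initially, when $N=p^6$.

*Soundness.* By construction, $|U_h'-U_h|\le(H-h+1)W_h$ everywhere. At a good admissible pair, validity gives
$$|r_h+\mathbb P_hU_{h+1}'-U_h|\le W_h+(H-h)\mathbb P_hW_{h+1}\le(H-h+1)W_h.$$
So $r_h+\mathbb P_hU'_{h+1}$ lies in the projection interval. By Lemma A.2(b),
$$e_h:=|Q_h'-r_h-\mathbb P_hU_{h+1}'|\le\min\Big\{2HW_h,\ p\min_t\sqrt{\kappa_{t,h}/N}\Big\}\le2H\bar\rho_h.$$
Lemma A.4(a) now gives
$$Z_h(x)\ge e_h(z)+[\mathbb P_hZ_{h+1}](z).\tag{9}$$
Also $Z_h>0$ everywhere for $h\le H$. At a retained action, the new mean residual is at most $e_h+2Z_h\le3Z_h$ in absolute value, and it is at most $1$. Together with (9), this proves that the new frame is sound.

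*Envelope.* Lemma A.1(c) gives $\mathbb EJ_{\rho^t}(\pi^t)\le Hp\sqrt{2/N}$. By Lemma A.4(b), the new value of $w$ is at most
$$6H\Big(Hp\sqrt{2/N}+\frac{w}{p^2}+\frac{p}{\sqrt N}\Big)\le\frac wp+\frac{p^2}{\sqrt N}\le\frac{p^3}{\sqrt{2N}}.$$
This completes the induction. After the last round it gives $w\le p^{13}/\sqrt K$.

*Elimination loses no value.* By (9),
$$r_h+\mathbb P_h(U'+Z)_{h+1}\le Q_h'+Z_h,\qquad r_h+\mathbb P_h(U'-Z)_{h+1}\ge Q_h'-Z_h.$$
Let $\pi$ be the best policy for the old action sets. Let $\pi'$ follow $\pi$ until the first stage $h$ at which $\pi$ proposes an eliminated action, and act greedily for $Q'$ from then on. Then $\pi'$ is admissible for the new frame.

Telescope the two inequalities from stage $h$, on the event that such a stage exists. The expected remaining reward of $\pi$ is at most the expectation of $Q_h'(z_h)+Z_h(x_h)$. That of $\pi'$ is at least the expectation of $U_h'(x_h)-Z_h(x_h)$. The latter is at least the former, by the elimination rule. Hence $J_r(\pi')\ge J_r(\pi)$, up to the omitted terms, whose total expectation is below $1/K$.

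*Regret.* By (3), each episode of the round has expected regret at most $2Hw$. The round has $3Hp^6N$ episodes, so it costs at most $p^{10}\sqrt N$. Summing over $N\le K/(2p^{20})$ gives $O(\sqrt K)$. ∎

### C.6 Proof of Lemma A.6

(a) Lemma A.1(a), with $\tau^2=1/H$ and $N_j\theta^2=d\alpha\sqrt{\lambda/H}$, gives
$$\frac{\lambda\alpha\,\hat v_t}{B\theta}\le32dH^2\theta\kappa_t.$$
So the second argument of the minimum defining $b^t$ lies in $[\theta\kappa_t,\,p\theta\kappa_t]$, and $u\le p\theta\bar\kappa$. By (2) and (4),
$$\min\{\theta\bar\kappa,W\}\le4\bar b,\qquad\theta\le\bar b.\tag{10}$$

Fix a good admissible trajectory. At a stage with $\theta\bar\kappa>W$ we have $\hat r^j=0$, so the error is at most $W\le4\bar b$.

At every other stage, $|\hat{\mathbb P}f|\le W+u\le2pW$, so $\hat r^j=\hat{\mathbb P}f$. The cap in $b^t$ is also inactive for $t\in I$. Therefore
$$S:=\frac{\alpha}{B^2\theta}\sum_{t\in I}\hat v_t\sqrt{\lambda/\kappa_t}\ \le\ \frac1B\sum_{t\in I}b^t\ \le\ 2\bar b.$$
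These stages are of two kinds.

- If $\bar\kappa>\lambda$, then $\lambda/\bar\kappa\le\sqrt{\lambda/\kappa_t}$ for $t\in I$. By Lemma A.2(a) and (10), the error is at most $\theta\bar\kappa+S\le6\bar b$.
- If $\bar\kappa\le\lambda$, then $1\le\sqrt{\lambda/\kappa_t}$ for $t\in I$. By (4), these stages form exactly the set $\mathcal L$. By Lemma A.2(c), their errors sum to at most $H\theta+2\sum_{h\in\mathcal L}\bar b_h$ in absolute value.

Since $H\theta\le\sum_h\bar b_h$, the total error along the trajectory is at most $7\sum_h\bar b_h(z_h)$. Integrating proves (a).

(b) Along any trajectory, $\sum_hf_h=\sum_hr_h-U_1(x_1)\in[-1,1]$. The terms $f_h-\mathbb P_hf_h$ are martingale differences. Using $|\mathbb P_hf_h|\le1$ and (3), we get
$$\mathbb E\,\mathbb E_{\pi^t}\sum_hf_h^2=\mathbb E\,\mathbb E_{\pi^t}\Big[\Big(\sum_h(f_h-\mathbb P_hf_h)\Big)^2+\sum_h(\mathbb P_hf_h)^2\Big]\le2+3H^2w\le3.$$
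Lemma A.1(c) with $\tau=H^{-1/2}$ now gives
$$\mathbb EJ_{b^t}(\pi^t)\le2H\theta+\frac{\alpha\sqrt\lambda}{B\theta}\cdot\frac{8d}{n}\Big(H\tau+\frac3\tau\Big)=2\epsilon_j+64\epsilon_j.\qquad∎$$

## D Proof of Theorem 5.2

Rewards are on their original scale here, and the symbols introduced below are local to this appendix.

### D.1 Construction

Let
$$L=\max\Big\{1,\ \min\big\{\lfloor H/4\rfloor,\ \lfloor\log_A(M/(dH^2))\rfloor\big\}\Big\}.$$
Either $L\ge H/8$ or $\lambda\le L+2+\log_2(dH^2)$. In both cases $L\ge c(1+\lambda/\log(dH))$. It suffices to prove a lower bound of order $H^{7/4}L^{1/4}\sqrt{dK\log A}$. Put
$$N=\Big\lfloor\frac H{4L}\Big\rfloor,\quad q=2\lceil\sqrt N\rceil,\quad n=L\lfloor\log_2A\rfloor,\quad d'=\lfloor d/2\rfloor,\quad\delta=\sqrt{\frac{Ld'n}{96qK}}.$$
Then $q\le2\sqrt{H/L}$, and the assumption on $K$ gives $\delta\le1/(2q^2)$.

Choose unit vectors $u_1,\dots,u_q$ in dimension $D=\lceil16\log q\rceil$ with sum zero and pairwise inner products at most $1/2$. They exist by Hoeffding's inequality: take $q/2$ random normalized sign vectors and their negatives. Define
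$$\rho_{vv'}=\frac1q\Big(1-\big(1-\tfrac1q\big)\langle u_v,u_{v'}\rangle\Big).$$
Each row sums to $1$. The diagonal entries equal $q^{-2}$ and the others are at least $1/(2q)$. Hence $\sum_{v'}1/\rho_{vv'}\le3q^2$.

*Transitions.* A state consists of a *context* in $[L]\times[d']\times[q]$ and an *outcome* in $[q]\times[n]\times\{\pm1\}$. Every context is drawn uniformly and independently. An *idle* step produces a uniform outcome. A *probe* with label $(i,v)$ at stage $h$ produces the outcome $(v',j,\varsigma)$ with probability
$$\frac{\rho_{vv'}+\delta\,\varsigma\,\vartheta_{h,i,v',j}}{2n},$$
where the signs $\vartheta$ are unknown. These laws are linear in the features $(1,0,0)$ for an idle step and $(1,u_v,e_i)$ for a probe. The dimension is $1+D+d'<d$.

*Memory and rewards.* The episode begins with $N$ blocks of $2L-1$ stages each. In each block the memory stores the opening context $(t,i,v)$ and the first $L$ actions. Through a fixed surjection, these actions spell a word $y\in\{\pm1\}^n$.

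Stage number $L-1+t$ of the block is a probe with label $(i,v)$, and all other steps are idle. The agent *dies* if the outcome of the probe is $(v,j,-y_j)$ for some $j$. Death is recorded in the memory for the rest of the episode. After the blocks, the agent earns $1$ per stage if it is alive. There are at least $H/2$ such stages.

For $L\ge2$, this uses at most $2Ld'qA^L\le dH^2A^L\le M$ memory states. For $L=1$, the label is read from the current state and the word from the current action. The features then ignore the memory, which holds only the alive bit.

### D.2 Analysis

A probe at stage $h$ kills a living agent with probability
$$\frac{q^{-2}-\delta}{2}+\frac\delta n\,\#\{j:y_j\ne\vartheta_{h,i,v,j}\}\ \le\ q^{-2}\ \le\ \frac1{4N}.$$
So every policy survives with probability at least $3/4$. The optimal value of being alive after a block does not depend on the state, and it is at least $3H/8$. Telescoping the optimal value over blocks shows that the regret of an episode is at least
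$$\frac{3H}{8}\cdot\frac\delta n\cdot\mathbb E[\text{number of wrong bits in blocks entered alive}].\tag{11}$$

We apply Assouad's method with $\vartheta$ uniform. There are $NLd'qn$ indices $e=(h,i,v',j)$, where $h$ ranges over the possible probe stages. Let $\vartheta^e$ be $\vartheta$ with sign $e$ flipped, and let $P_\vartheta$ be the law of the whole interaction.

A probe at stage $h$ with label $(i,v)$ contributes
$$\frac\delta n\log\frac{\rho_{vv'}+\delta}{\rho_{vv'}-\delta}\le\frac{4\delta^2}{n\rho_{vv'}}$$
to $\mathrm{KL}(P_\vartheta\|P_{\vartheta^e})$, and all other steps contribute nothing. Summed over $e$, one probe contributes at most $12\delta^2q^2$. There are at most $KN$ probes. The average divergence over $e$ is therefore at most $12K\delta^2q/(Ld'n)=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Fix an episode and an index $e$. The index specifies a block and a context. Condition on that block opening with that context. This event has probability $1/(Ld'q)$ and is independent of all earlier observations and of the accompanying outcome. The word $y$ is then generated from those observations by a rule that does not depend on $\vartheta$. Under this conditioning, with "alive" referring to the start of the block,
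$$P_\vartheta(\text{alive},\,y_j\ne\vartheta_e)+P_{\vartheta^e}(\text{alive},\,y_j=\vartheta_e)\ge P_\vartheta(\text{alive})-\mathrm{TV}(P_\vartheta,P_{\vartheta^e}).\tag{12}$$
Averaging over $\vartheta$ and $e$, the conditional probability of being alive and wrong is at least $\frac12(\frac34-\frac14)=\frac14$. The expectation in (11) is thus at least $Nn/4$ on average over $\vartheta$. Some $\vartheta$ consequently has
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{3}{32}HKN\delta\ge c\,H^{7/4}L^{1/4}\sqrt{dK\log A}.$$

### D.3 Features That Ignore the Memory

If $M=2$, then $L=1$ and the features already ignore the memory. Now let $A\ge dH$, so that $A>d'q$.

Use blocks of $2L$ stages and add a flag to the state. The first $L$ stages of a block are idle and raise the flag. In the last $L$ stages, each action either passes or names a label. Naming a label while the flag is raised launches that probe and lowers the flag. Every other step in this half is idle and keeps the flag. These transitions ignore the memory and need one additional feature coordinate.

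The memory now also kills the agent unless it names $(i,v)$ at stage $L+t$ of the block and passes at the other stages of the second half. Deviating can only increase the probability of death, so (11) still holds. There is still at most one probe per block, so the divergence bound also holds.

Consider the survival probability in a given episode, averaged over $\vartheta$. If it is below $5/8$, the average regret of that episode is at least $H/16\ge HN\delta/2$. Otherwise, (12) gives the previous bound with $3/16$ in place of $1/4$. In both cases the average regret of the episode is at least $cHN\delta$. ∎

## E Adaptive Initial States

Take $d=1$ and $H=A=M=2$. Let $Z_0\supset Z_1\supset\dots\supset Z_K$ be finite sets, each a uniformly random half of the previous one, with $|Z_K|=2K$. The state $s_2$ is uniform on $Z_K$. An initial state is a pair $(E_1,E_2)$ of subsets of $Z_0$. The memory records whether $s_2\in E_{a_1}$, and this bit is the reward at stage 2.

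In episode $k$, the adversary deletes from $Z_k$ the values of $s_2$ observed so far. It deletes equally many random points from $Z_{k-1}\setminus Z_k$, and presents the two remaining sets in random order.

Given the past and $Z_{k-1}$, the set $Z_k$ is a uniform half of $Z_{k-1}$ containing the observed values. The two presented sets are therefore exchangeable, and the learner picks the wrong one with probability $1/2$. The right set earns at least $1/2$ in expectation and the wrong one earns $0$. The expected regret is at least $K/4$. ∎
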